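# Balanced Matrix Decomposition for Any Number of Quadratic Forms, and the Duality Gap under Orthogonality Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A positive semidefinite matrix can be split into rank-one terms that share the values of two given quadratic forms equally, up to a remainder of rank two. This decomposition, due to Ai and Zhang, underlies their strong duality theorem for the CDT subproblem, and it fails for three forms. We prove its counterpart for any number $m$ of real forms, with no assumption on the forms. The terms can be given rank $\kappa(m)=\lfloor(\sqrt{8m+1}-1)/2\rfloor$ with a remainder of rank $O(m^2)$, or rank $\lceil(1+\delta)\kappa(m)\rceil$ with a remainder of rank $O_\delta(m)$. The rank $\kappa(m)$ cannot be lowered, and a remainder of order $m$ cannot always be avoided.

We then study programs with $m$ quadratic forms over orthonormal $k$-frames in $\mathbb R^n$. Their SDP relaxation is tight whenever one of its optimal solutions has $N\ge Cm$ eigenvalues at distance at least $48\sqrt m/N$ from both $0$ and $1$. If $n\ge Cm$, the matrix $(k/n)I$ is feasible for the relaxation, and $\theta=48\sqrt m/\min\{k,n-k\}\le1$, then the program is feasible and its relative duality gap is at most $\theta$. The orders of magnitude in these two statements are optimal. The proofs establish existence and do not give a polynomial-time algorithm.

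**Keywords:** matrix decomposition, strong duality, SDP relaxation, orthogonality constraints, joint numerical range.

**Mathematics Subject Classification:** 90C22, 90C20, 15A60.

## 1 Introduction

The subject of this paper is the program

$$(QP)\quad\begin{array}{ll}\text{minimize}&\operatorname{tr}(V^TA_1V)\\ \text{subject to}&\operatorname{tr}(V^TA_iV)\le c_i,\quad i=2,\dots,m,\\ &V^TV=I_k,\quad V\in\mathbb R^{n\times k},\end{array}$$

where the $A_i$ are arbitrary symmetric matrices and any of the inequalities may be an equation. Its data depend on $V$ only through the projection $VV^T$. Replacing the set $\mathcal P_k$ of orthogonal projections of rank $k$ by its convex hull $\mathcal F_k=\{X:0\preceq X\preceq I,\ \operatorname{tr}X=k\}$ gives the SDP relaxation $(SP)$.

For vector variables and very few forms, such relaxations are understood through matrix decomposition. Sturm and Zhang [21] wrote any $X\succeq0$ of rank $r$ as a sum of $r$ rank-one terms on which one given form takes equal values. Ai and Zhang [3, Theorem 3.4] showed that a second form can be given its average value on all but two of the terms. They deduced that the relaxation of the CDT subproblem is tight whenever it has an optimal solution of rank at least three. Thus a solution that is *far* from rank one certifies strong duality. Hermitian versions appear in [15, 2], and Damm and Faßbender [11] treat the question as one about zero diagonals.

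For three real forms this breaks down in every dimension. If $X=I$ and the forms are $x_1^2,x_2^2,x_1x_2$, then no rank-one term takes a positive share of their values. One can recover rank-one solutions by restricting the forms, as Barvinok and Rudelson [6] do. For unrestricted forms, the bound of Barvinok [5] and Pataki [19] gives a matrix of rank at most

$$\kappa(m):=\max\{s\in\mathbb Z:\ s(s+1)/2\le m\}$$

with the prescribed values. That bound does not control the nonzero eigenvalues. It therefore yields neither a decomposition whose ranks add up to $r$ nor a feasible point of $(QP)$. Accordingly, the rounding methods of Tantipongpipat et al. [22] for programs like $(QP)$ either increase $k$ by $O(\sqrt m)$ or satisfy the constraints approximately. Related joint numerical ranges are known to be star-shaped in large dimension [16], but star-shapedness alone does not say how much of the convex hull they fill.

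We extend both the decomposition of [3] and the principle drawn from it to all $m$. Theorem 4.2 gives a decomposition with additive ranks and exactly proportional values. Apart from a remainder of rank $O(m^2)$, the terms have rank $\kappa(m)$. If their rank may grow by a factor $1+\delta$, the remainder becomes linear in $m$. Theorem 5.1 replaces a matrix in $\mathcal F_k$ by a projection with the same $m$ values, provided that enough of its eigenvalues are fractional. Corollary 5.2 then bounds the relative gap of $(QP)$ by $48\sqrt m/\min\{k,n-k\}$, when this number is at most one, $n\ge Cm$, and $(k/n)I$ is feasible for $(SP)$.

Section 2 reduces $m$ equations to a continuous choice of negative directions for single combinations of the forms. Studying quadratic systems through the spectra of their combinations is a well-established idea; see [1, 7]. Section 3 provides the tools for making this choice. Section 4 proves the decomposition, Section 5 treats duality, and Section 6 contains the lower bounds.

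We write $\mathcal S^n$ for the real symmetric matrices, $A\bullet B=\operatorname{tr}AB$, and $\lambda_1(A)\le\dots\le\lambda_n(A)$ for the eigenvalues. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. The projection onto a subspace $E$ is $\Pi_E$. We put

$$\mathcal A(X)=(A_i\bullet X)_{i=1}^m,\qquad A(y)=\sum_{i=1}^my_iA_i .$$

The letters $C,c$ denote positive absolute constants, and $C_\delta$ depends only on $\delta$. Note that $\kappa(m)^2\le2m\le4\kappa(m)^2$.

We use the Barvinok–Pataki bound in two forms. If $m$ linear equations are imposed on $\{Z\succeq0\}$, an extreme point has rank at most $\kappa(m)$. If they are imposed on $\{aI\preceq Z\preceq I\}$, an extreme point has at most $\kappa(m)$ eigenvalues in $(a,1)$. In either case, more such eigenvalues would allow a two-sided perturbation on the span of their eigenvectors.

## 2 A topological criterion for the existence of a projection

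**Lemma 2.1.** *Let $m\le2k^2$, $n\ge m+5k$ and $b\in\mathbb R^m$. For $y$ in the unit sphere $S^{m-1}$, put*

$$\alpha=\lambda_{5k}(A(y)),\qquad\beta=\lambda_{m+5k}(A(y)).$$

*Let $V:S^{m-1}\to\mathbb R^{n\times k}$ be continuous. Suppose that for every $y$ there is a matrix $Z$ with $0\preceq Z\preceq I$ and $\operatorname{range}Z\subseteq\operatorname{range}V(y)$ such that*

$$A(y)\bullet Z+\Big(\frac k2-\operatorname{tr}Z\Big)\alpha+\frac k2\,\beta\le y^Tb.\tag{2.1}$$

*Then $\mathcal A(P)=b$ for some $P\in\mathcal P_k$.*

The matrix $V(y)$ may be rank deficient, and $Z$ need not depend continuously on $y$.

**Proof.** Fix $\varepsilon>0$. Since $\mathcal P_k$ is compact, it suffices to find $P$ with $\|\mathcal A(P)-b\|\le\varepsilon$.

*Step 1: general position.* Consider the pairs $(y,V)$ for which some $Z=VTV^T$, with $T\succeq0$ and $\|Z\|<1$, makes the left side of (2.1) less than $y^Tb+\varepsilon$. These pairs form an open set. It contains the compact graph of $V(\cdot)$, because each given $Z$ can be scaled down slightly. Hence this property survives all sufficiently small uniform perturbations of $V(\cdot)$. In particular, we may assume that $V(\cdot)$ is polynomial.

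Let $\Pi_t$ be the spectral projection of $A(y)$ for $(-\infty,t]$. We arrange that

$$\operatorname{rank}\Pi_\alpha V(y)\ge k/2,\qquad\operatorname{rank}\Pi_\beta V(y)=k\qquad\text{for all }y.\tag{2.2}$$

The $p\times k$ matrices of rank at most $\rho$ have codimension $(p-\rho)(k-\rho)$. For fixed $y$, the first condition therefore fails in codimension at least $(9k/2)(k/2)\ge m$, and the second in codimension at least $m+4k+1$.

It follows that the pairs $(y,\Xi)$ for which $V(y)+\Xi$ violates (2.2) form a semialgebraic set of dimension at most $(m-1)+(nk-m)$. Its projection to the space of $\Xi$ has empty interior [8, Section 2.8]. Adding a suitable small constant $\Xi$ gives (2.2).

*Step 2: descent.* Fix $y$, write $A=A(y)$, and let $P_s$ project onto the range of $e^{-sA}V(y)$. Differentiation gives

$$\frac d{ds}\,A\bullet P_s=-2\|(I-P_s)AP_s\|_F^2\le0 .$$

The *leading part* of a nonzero vector is its nonzero eigenspace component with the smallest eigenvalue. By Gaussian elimination, $\operatorname{range}V(y)$ has a basis $v_1,\dots,v_k$ whose leading parts are linearly independent. Let $\mu_1,\dots,\mu_k$ be the corresponding eigenvalues. As $s\to\infty$, the vector $e^{-s(A-\mu_jI)}v_j$ tends to the leading part of $v_j$, so $A\bullet P_s\to\sum_j\mu_j$. Moreover,

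$$\#\{j:\mu_j\le t\}=\operatorname{rank}\Pi_tV(y)\ge\Pi_t\bullet Z .$$

We use this inequality for $t<\alpha$ and (2.2) for $t\ge\alpha$, and obtain

$$\begin{aligned}\sum_j\mu_j&=k\beta-\int_{-\infty}^\beta\operatorname{rank}\Pi_tV(y)\,dt\\&\le k\beta-(\alpha I-A)_+\bullet Z-\frac k2(\beta-\alpha)\\&\le(A-\alpha I)\bullet Z+\frac k2(\alpha+\beta)\ <\ y^Tb+\varepsilon .\end{aligned}$$

The sets $\{y:A(y)\bullet P_s(y)<y^Tb+\varepsilon\}$ are open, increase with $s$, and cover the sphere. One of them is therefore the whole sphere. Fix such an $s$.

*Step 3: a zero.* Orthonormalizing the columns of $e^{-sA(y)}V(y)$ gives a continuous map $W$ from $S^{m-1}$ to the manifold of orthonormal $k$-frames. This manifold is $(n-k-1)$-connected [14, Example 4.53], so $W$ extends continuously to the unit ball. The field

$$g(y)=\mathcal A\big(W(y)W(y)^T\big)-b-\varepsilon y$$

satisfies $y^Tg(y)<0$ on the sphere. By Brouwer's theorem it has a zero in the ball. At this zero, $P=WW^T$ has the required accuracy. $\square$

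## 3 Subspaces of small leverage

Let $L\subseteq\mathcal S^n$ be a subspace with a Frobenius-orthonormal basis $(B_i)$. Define

$$M(L)=\sum_iB_i^2,\qquad\operatorname{lev}(L)=\|M(L)\| .$$

The matrix $M(L)$ is independent of the basis and was used in [6]. It has trace $\dim L$ and increases with $L$. Any nonzero $B\in L$ can be normalized and completed to an orthonormal basis, so $\|B\|^2\le\operatorname{lev}(L)\|B\|_F^2$. Since $\|B\|_F^2\le\|B\|\,\|B\|_1$, we get

$$\|B\|\le\operatorname{lev}(L)\,\|B\|_1\qquad(B\in L).\tag{3.1}$$

Our first lemma makes the leverage small by shrinking only a few directions. It is a matrix analogue of the row reweighting of Cohen et al. [10], and is related to Forster's scaling [13].

**Lemma 3.1.** *Let $\dim L\le m$ and $\ell>0$. There is a matrix $R$ with*

$$0\preceq R\preceq I,\qquad\operatorname{rank}(I-R)\le m/\ell,\qquad\operatorname{lev}(R^{1/2}LR^{1/2})\le\ell .$$

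**Proof.** We may assume $L\ne\{0\}$. Let $(D_i)$ be a basis of $L$. For $0<\varepsilon<1$, let $R_\varepsilon$ minimize

$$\log\det\big[\operatorname{tr}(D_iRD_jR)\big]_{ij}-2\ell\log\det R\qquad\text{over }\varepsilon I\preceq R\preceq I.$$

Put $L_\varepsilon=R_\varepsilon^{1/2}LR_\varepsilon^{1/2}$. A change of the basis $(D_i)$ only adds a constant to the objective. Differentiating in a basis that becomes orthonormal in $L_\varepsilon$ shows that the gradient at $R_\varepsilon$ is

$$G=2R_\varepsilon^{-1/2}\big(M(L_\varepsilon)-\ell I\big)R_\varepsilon^{-1/2}.$$

The matrix $R_\varepsilon$ minimizes $G\bullet R$ over the same convex set. Hence it equals $\varepsilon I$ on the range of the positive part $G_+$, and $I$ on the range of the negative part $G_-$. Consequently,

$$M(L_\varepsilon)-\ell I=\tfrac12(\varepsilon G_+-G_-).$$

The compression of $M(L_\varepsilon)$ to the range of $I-R_\varepsilon$ is thus at least $\ell I$. Taking traces gives $\operatorname{rank}(I-R_\varepsilon)\le m/\ell$. Also, if $Q_\varepsilon$ projects onto the range of $R_\varepsilon-\varepsilon I$, then $Q_\varepsilon M(L_\varepsilon)Q_\varepsilon\preceq\ell I$.

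Choose a sequence $\varepsilon\to0$ along which $R_\varepsilon\to R$, $Q_\varepsilon\to Q$, and orthonormal bases of $L_\varepsilon$ converge to an orthonormal basis of a space $L_0$. The rank bound passes to the limit. We also have $QR=R$, $QM(L_0)Q\preceq\ell I$, and $L':=R^{1/2}LR^{1/2}\subseteq L_0$. Therefore

$$M(L')=QM(L')Q\preceq QM(L_0)Q\preceq\ell I.\qquad\square$$

In the rest of this section we assume $\operatorname{lev}(L)\le\ell$, and put

$$w=\ell+\log^3(2n),\qquad\psi(x)=\min\{x^2,\sqrt{|x|}\}.$$

Let $\Gamma=\sum_ig_iB_i$ with independent standard normal $g_i$. We need two published estimates.

* Bandeira, Boedihardjo and van Handel [4] prove $\mathbb E\|\Gamma\|\le2\sigma+C\sqrt{\sigma v}\,(\log n)^{3/4}$. Here $\sigma^2=\|\sum_iB_i^2\|$, and $v^2$ is the norm of the covariance matrix of the entries of $\Gamma$. In our case $\sigma^2\le\ell$ and $v\le1$, so $(\mathbb E\|\Gamma\|)^2\le Cw$.
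* By the dual Sudakov inequality ([18]; see also [17, Section 3.3]), a Frobenius ball of radius $\rho$ in $L$ is covered by at most $\exp(C\rho^2(\mathbb E\|\Gamma\|)^2/u^2)$ operator-norm balls of radius $u$.

Together they show that a subset of $L$ of Frobenius diameter at most $\rho$ splits into at most

$$\exp(Cw\rho^2/u^2)\tag{3.2}$$

sets of operator-norm diameter at most $u$. We iterate this estimate over scales, in the manner of [9].

**Lemma 3.2.** *Let $p\ge1$ and $\mathcal K\subseteq\{B\in L:\operatorname{tr}\psi(B)\le72p\}$. There is a set of at most $e^{Cwp}$ points of $\mathcal K$ such that every point of $\mathcal K$ is at operator-norm distance less than $1/40$ from one of them.*

**Proof.** Let $s\ge1$. A matrix in $\mathcal K$ has at most $72p/\sqrt s$ eigenvalues of modulus greater than $s$. The squares of its other eigenvalues sum to at most $72ps^{3/2}$.

Suppose $B,B'\in\mathcal K$ and $\|B-B'\|\le s$. Then $B-B'$ is within squared Frobenius distance $288ps^{3/2}$ of a matrix of rank at most $144p/\sqrt s$. Bounding that many singular values by $s$, and the rest by the Eckart–Young theorem, gives

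$$\|B-B'\|_F^2\le432\,ps^{3/2}.\tag{3.3}$$

By (3.2), a subset of $\mathcal K$ of operator-norm diameter at most $s$ splits into at most $\exp(Cwp/\sqrt s)$ sets of diameter at most $s/2$. The set $\mathcal K$ is bounded, so we may start at a large power of two and descend to $s=1$. The exponents form a geometric series, and we obtain at most $e^{Cwp}$ sets.

One more application of (3.3) and (3.2) reduces the diameters to $1/50$. Choose a point from each nonempty set. $\square$

The next lemma chooses negative directions continuously. The number of columns it uses depends on the leverage and on $\log n$, but not on $\dim L$.

**Lemma 3.3.** *There is an absolute constant $C_0$ such that, for every integer $j\ge C_0w$, there is a continuous map $\Phi:L\times[0,\infty)\to\mathbb R^{n\times j}$ with the following properties.*

1. *The columns of $\Phi(B,\tau)$ lie in the spectral subspace of $B$ for $(-\infty,-\tau)$.*
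2. *$\Phi(B,\tau)\ne0$ whenever*

$$\sum_{a:\ \lambda_a(B)<-4\tau}|\lambda_a(B)|\ \ge\ \tfrac13\|B\|_1\ >0 .\tag{3.4}$$

**Proof.** *Step 1: one scale.* Let $\nu(B)$ count the eigenvalues of $B$ in $[-4,-2]$. For $p=1,\dots,n$, put

$$\mathcal K_p=\{B\in L:\nu(B)=p,\ \operatorname{tr}\psi(B)\le72p\},$$

and let $\mathcal N_p\subseteq\mathcal K_p$ be given by Lemma 3.2. For $D$ in the finite set $\mathcal N=\bigcup_p\mathcal N_p$, let $Q_D$ be the spectral projection of $D$ for $[-9/2,-3/2]$. If $D\in\mathcal N_p$, then $p\le\operatorname{rank}Q_D\le72p$.

Put $j_0=\lfloor j/3\rfloor$. We claim that some $G\in\mathbb R^{n\times j_0}$ satisfies

$$\big|\operatorname{tr}(G^TQ_DQ_{D'}G)-j_0\operatorname{tr}(Q_DQ_{D'})\big|\le j_0q/720\tag{3.5}$$

for all integers $q\ge1$ and all $D,D'\in\bigcup_{p\le q}\mathcal N_p$.

Take $G$ with independent standard normal entries. The quadratic form in (3.5) has operator norm at most $1$ and squared Frobenius norm at most $72j_0q$. The Hanson–Wright inequality [20] states that a Gaussian quadratic form with matrix $H$ deviates from its mean by more than $t$ with probability at most $2\exp(-c\min\{t^2/\|H\|_F^2,\,t/\|H\|\})$. The total failure probability is therefore at most

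$$\sum_{q\ge1}2q^2e^{2Cwq}e^{-cj_0q},$$

which is less than one if $C_0$ is large. This proves the claim.

Fix a continuous function $\omega\ge0$ on $\mathbb R$ that is positive exactly on $(-5,-1)$. Define

$$S(B)=\omega(B)\sum_{D\in\mathcal N}\Big(\frac1{40}-\|B-D\|\Big)_+Q_DG .$$

This map is bounded and continuous on $L$. We show that $S(B)\ne0$ for $B\in\mathcal K_p$.

Let $Q^-$ and $Q^+$ be the spectral projections of $B$ for $[-4,-2]$ and $(-5,-1)$. Consider any $D\in\mathcal N$ with $\|B-D\|<1/40$; at least one exists. By Weyl's inequality, $\operatorname{rank}Q_D$ is at most the number of eigenvalues of $B$ below $-1$, and hence at most $72p$. Thus (3.5) applies to every pair of such points with $q=72p$, and its error is $j_0p/10$.

The Davis–Kahan theorem [12] says that if $Q$ is a spectral projection of one symmetric matrix for an interval, and $Q'$ is one of another matrix for a set at distance at least $\gamma$ from that interval, then $\|Q'Q\|$ is at most the norm of their difference divided by $\gamma$. With $\gamma=1/2$ it gives

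$$\|(I-Q_D)Q^-\|\le\tfrac1{20},\qquad\|(I-Q^+)Q_D\|\le\tfrac1{20}.$$

For two such points $D,D'$, the first bound implies

$$\operatorname{tr}(Q_DQ_{D'})=\|Q_DQ_{D'}\|_F^2\ge\|Q_DQ_{D'}Q^-\|_F^2\ge0.81p .$$

So every convex combination $T$ of these projections satisfies $\|TG\|_F^2\ge0.7j_0p$. On the other hand, $\|Q_DG\|_F^2\le73j_0p$, and the second bound gives

$$\|(I-Q^+)TG\|_F^2\le\tfrac{73}{400}\,j_0p .$$

Hence $Q^+TG\ne0$, and $S(B)\ne0$.

*Step 2: all scales.* For $e=0,1,2$, put

$$\Phi_e(B,\tau)=\sum_{i\in\mathbb Z,\ i\equiv e\ (\mathrm{mod}\ 3)}(2^i-\tau)_+\,S(2^{-i}B),$$

and let $\Phi=[\Phi_0,\Phi_1,\Phi_2]$, padded with zero columns. The terms with $2^i\ge\|B\|$ vanish and $S$ is bounded, so the series converge locally uniformly.

The $i$th term vanishes unless $2^i>\tau$, and its columns lie in the spectral subspace of $B$ for $(-5\cdot2^i,-2^i)$. This proves property 1. Within each $\Phi_e$ these intervals are disjoint, so the terms cannot cancel.

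Now assume (3.4), and let $t$ run over the integer powers of two. Every eigenvalue below $-4\tau$ lies in $[-4t,-2t]$ for some $t>\tau$. Thus

$$\sum_{t>\tau}t\,\nu(B/t)\ge\|B\|_1/12 .$$

Summing separately over $t\ge|x|$ and $t<|x|$ gives $\sum_tt\,\psi(x/t)<6|x|$ for $x\ne0$. Hence

$$\sum_tt\operatorname{tr}\psi(B/t)<6\|B\|_1\le72\sum_{t>\tau}t\,\nu(B/t).$$

For some $t>\tau$ we therefore have $B/t\in\mathcal K_p$ with $p=\nu(B/t)\ge1$. Step 1 gives property 2. $\square$

## 4 A decomposition for any number of forms

The following proposition contains the main argument. Its matrix $F$ is needed only in Section 5.

**Proposition 4.1.** *Let $\mathbb R^n=E\oplus E'$ be an orthogonal sum with $\dim E=f$ and $\dim E'=d$. Let*

$$X=F+a\Pi_{E'},\qquad0\preceq F\preceq\Pi_E,\qquad\operatorname{tr}X=k,$$

*where $k\ge4f$ is an integer. Let $0<\delta\le1$. Suppose that one of the following holds:*

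(a) *$k-f\ge\kappa(m)$ and $d\ge16000\,mk^2$;*

(b) *$k-f\ge(1+\delta)\kappa(m)$ and $d\ge C_\delta k^2$.*

*Then, for all $A_1,\dots,A_m\in\mathcal S^n$, there is $P\in\mathcal P_k$ with $\mathcal A(P)=\mathcal A(X)$.*

**Proof.** Write $\kappa=\kappa(m)$ and $j=k-f-\kappa\ge0$. Note that $m\le2k^2$ and $m+5k\le7k^2$. Since $\operatorname{tr}P=\operatorname{tr}X$ for $P\in\mathcal P_k$, we may subtract multiples of $I$ from the $A_i$ so that $A_i\bullet\Pi_{E'}=0$. The target is then $b=\mathcal A(F)$.

*Part 1: parameters.* We choose $\ell>0$ so that $h=m/\ell$ satisfies

$$d\ge1000(k^2+kh).\tag{4.1}$$

In case (a), take $\ell=1/(15k)$.

In case (b), we have $j\ge\delta k/4$. Take $\ell=j/(2C_0)$. Then $h\le16C_0k/\delta$, so (4.1) holds for large $C_\delta$. We may assume that (a) fails, so that $C_\delta k^2\le d<32000k^4$. By increasing $C_\delta$, we force $k$ to be so large that $\delta k/4\ge2C_0\log^3(64000k^4)$. Then

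$$j\ge C_0\big(\ell+\log^3(2d)\big).\tag{4.2}$$

*Part 2: the map $V$.* In this part, $I$ denotes the identity on $E'$. Let $A'(y)$ be the compression of $A(y)$ to $E'$. It has trace zero. Apply Lemma 3.1 to the space of these compressions. We obtain $R$ with $\operatorname{rank}(I-R)\le h$ such that the matrices

$$B(y)=R^{1/2}A'(y)R^{1/2}$$

form a space of leverage at most $\ell$.

Among the matrices $Y\succeq0$ on $E'$ with $\mathcal A(Y)=\mathcal A(I-R)$, those of least trace form a nonempty compact face. Choose an extreme point $Y$ of this face. Then $\operatorname{tr}Y\le h$ and $Y=UU^T$, where $U$ has $\kappa$ columns.

Let $\alpha,\beta$ be as in Lemma 2.1, and put $\tau=3k\max\{\beta,0\}$. Define $V(y)$ by three blocks of columns:

1. a fixed basis of $E$;
2. the matrix $(-A'(y)-\tau I)_+\,U$;
3. $j$ zero columns in case (a), and $R^{1/2}\Phi(B(y),\tau)$ in case (b).

Lemma 3.3 applies by (4.2). The map $V$ is continuous and has $k$ columns. It remains to verify (2.1).

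*Part 3: reduction to one vector.* Since $k/2-\operatorname{tr}F\ge k/4$ and $\alpha\le\beta$, the choice $Z=F$ satisfies (2.1) if $\beta\le0$ or $\alpha\le-2\beta$. Assume from now on that

$$\beta>0,\qquad\alpha>-2\beta.\tag{4.3}$$

Suppose that the second or third block is nonzero. Then $\operatorname{range}V(y)$ contains a unit vector $v\in E'$ with $v^TA(y)v<-\tau$. For the second block this is immediate. For the third, a nonzero column $u$ of $\Phi$ satisfies

$$(R^{1/2}u)^TA'(y)(R^{1/2}u)<-\tau\|u\|^2\le-\tau\|R^{1/2}u\|^2 .$$

This inequality also shows that the third block is nonzero whenever $\Phi$ is.

Take $Z=F+vv^T$, so that $0\preceq Z\preceq I$. The left side of (2.1) minus its right side is

$$v^TA(y)v+\Big(\frac k2-\operatorname{tr}F\Big)\alpha-\alpha+\frac k2\beta\le-\tau+(k+2)\beta\le0 .$$

*Part 4: one of the two blocks is nonzero.* Suppose that the second block vanishes. Then $A'(y)\bullet Y\ge-\tau\operatorname{tr}Y$. Writing $B=B(y)$, we get

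$$\operatorname{tr}B=-A'(y)\bullet(I-R)=-A'(y)\bullet Y\le3kh\beta.\tag{4.4}$$

Because $R^{1/2}$ is a contraction, (4.3) and the minimax principle show that $B$ has fewer than $5k$ eigenvalues below $-2\beta$, and fewer than $7k^2$ negative eigenvalues. The forms $B$ and $A(y)$ agree on $\ker(I-R)\subseteq E'$. Hence $B$ has at least $d-h-7k^2\ge d/2$ eigenvalues that are at least $\beta$.

Let $t_+$ and $t_-$ be the traces of the positive and negative parts of $B$. By (4.1) and (4.4),

$$t_+\ge500(k^2+kh)\beta,\qquad t_-\ge0.99\,t_+ .$$

The moduli of the eigenvalues in $[-4\tau,0)$ sum to at most$$5k\cdot4\tau+7k^2\cdot2\beta=74k^2\beta\le0.15\,t_+ .$$

The moduli of those below $-4\tau$ therefore sum to at least $t_--0.15t_+\ge(t_++t_-)/3$. Thus (3.4) holds.

In case (b), Lemma 3.3 shows that the third block is nonzero. In case (a), fewer than $5k$ eigenvalues occur in (3.4), and by (3.1) each has modulus at most $\|B\|_1/(15k)$. This contradicts (3.4), so the second block could not have vanished.

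Lemma 2.1 now applies. $\square$

**Theorem 4.2.** *Let $A_1,\dots,A_m\in\mathcal S^n$, let $X\succeq0$ have rank $r$, and let $0<\delta\le1$. Let $k_0,\dots,k_p$ be positive integers with sum $r$. Suppose that one of the following holds:*

(a) *$k_1,\dots,k_p\ge\kappa(m)$ and $k_0\ge Cm^2$;*

(b) *$k_1,\dots,k_p\ge(1+\delta)\kappa(m)$ and $k_0\ge C_\delta m$.*

*Then $X=X_0+X_1+\dots+X_p$, where*

$$X_j\succeq0,\qquad\operatorname{rank}X_j=k_j,\qquad A_i\bullet X_j=\frac{k_j}r\,A_i\bullet X\quad\text{for all }i,j .$$

**Proof.** Write $X=TT^T$, where $T$ has $r$ independent columns. Replacing $A_i$ by $T^TA_iT$ reduces the theorem to $X=I_r$. After subtracting multiples of $I_r$, we may assume that all $A_i$ are traceless. We need mutually orthogonal subspaces of dimensions $k_j$ on which all the $A_i$ remain traceless.

Let $k_*=\kappa(m)$ in case (a), and $k_*=\lceil(1+\delta)\kappa(m)\rceil$ in case (b). Each of $k_1,\dots,k_p$ is a sum of integers $k\in[k_*,2k_*-1]$, and each such $k$ satisfies $k^2\le32m$.

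Remove subspaces of these dimensions one after another, using Proposition 4.1 with $f=0$. After each removal, the forms are traceless on the orthogonal complement. That complement has dimension at least $k_0$, so the proposition continues to apply if the constants in the theorem are large enough. Finally, group the subspaces to obtain the dimensions $k_j$. $\square$

Since $\kappa(2)=1$, part (a) with $m=2$ gives rank-one terms and a bounded remainder, as in [3]. That paper obtains the sharp remainder for this case.

## 5 Strong duality under orthogonality constraints

**Theorem 5.1.** *There is an absolute constant $C$ with the following property. Suppose that $X\in\mathcal F_k$ has at least $N$ eigenvalues in*

$$\Big[\frac{48\sqrt m}N,\ 1-\frac{48\sqrt m}N\Big]$$

*for some integer $N\ge Cm$. Then, for all $A_1,\dots,A_m\in\mathcal S^n$, there is $P\in\mathcal P_k$ with $\mathcal A(P)=\mathcal A(X)$.*

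**Proof.** Put $a=48\sqrt m/N$. Let $H$ be spanned by $N$ orthonormal eigenvectors with eigenvalues in $[a,1-a]$. The statement is invariant under the substitution $(X,P,k)\mapsto(I-X,I-P,n-k)$. We may therefore assume $X\bullet\Pi_H\le N/2$.

We replace each of the two diagonal blocks of $X$, keeping its trace and its $m$ values. On $H$ we take an extreme point subject to $aI\preceq Z\preceq I$. On $H^\perp$ we take one subject to $0\preceq Z\preceq I$. Each has at most $\kappa(m+1)\le2\sqrt m$ eigenvalues strictly between its bounds. The resulting matrix is

$$P_1+F+a\Pi_{E'},$$

where the three terms have orthogonal ranges, $P_1$ is a projection, $0\preceq F\preceq I$, and $f=\operatorname{rank}F\le4\sqrt m$.

The block on $H$ has at most $N/2$ eigenvalues equal to one. Thus $d=\dim E'$ satisfies

$$N\ge d\ge N/2-2\sqrt m\ge N/3 .$$

The number $k'=\operatorname{tr}F+ad=k-\operatorname{rank}P_1$ is an integer in $[16\sqrt m,52\sqrt m]$. In particular, $k'\ge4f$ and $k'-f\ge2\kappa(m)$. Also $d/k'^2\ge C/(3\cdot52^2)$.

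For large $C$, Proposition 4.1(b) with $\delta=1$ applies in $\operatorname{range}F\oplus E'$. It gives a projection $P_2$ of rank $k'$ with $\mathcal A(P_2)=\mathcal A(F+a\Pi_{E'})$. Take $P=P_1+P_2$. $\square$

Let $v(QP)$ and $v(SP)$ denote the optimal values. A linear function has the same minimum on $\mathcal P_k$ and on $\mathcal F_k$. By the minimax theorem, $v(SP)$ is therefore the Lagrangian dual value obtained by dualizing the $m-1$ side constraints.

**Corollary 5.2.** *Let $C$ be the constant of Theorem 5.1, and let $0<k<n$.*

(i) *If some optimal solution of $(SP)$ satisfies the eigenvalue condition of Theorem 5.1, then $v(QP)=v(SP)$.*

(ii) *Suppose that $n\ge Cm$ and*

$$\theta:=\frac{48\sqrt m}{\min\{k,n-k\}}\le1 .$$

*Then, with $\bar X=(k/n)I$,*

$$(1-\theta)\operatorname{conv}\mathcal A(\mathcal P_k)+\theta\mathcal A(\bar X)\ \subseteq\ \mathcal A(\mathcal P_k).\tag{5.1}$$

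*If in addition $\bar X$ is feasible for $(SP)$, then $(QP)$ is feasible and*

$$v(QP)-v(SP)\le\theta\,\big(A_1\bullet\bar X-v(SP)\big).\tag{5.2}$$

**Proof.** Part (i) is immediate. For any $X\in\mathcal F_k$, all eigenvalues of $(1-\theta)X+\theta\bar X$ lie in $[\theta k/n,\,1-\theta(n-k)/n]$. Theorem 5.1 with $N=n$ gives (5.1). If $X$ is optimal and $\bar X$ is feasible for $(SP)$, the resulting projection is feasible and proves (5.2). $\square$

As in [3], the test in (i) needs only one optimal solution of the relaxation. It is a sufficient condition, not a necessary one. Part (ii) requires no strict feasibility, and it preserves equality constraints exactly.

## 6 Examples showing that the bounds are needed

**Example 6.1 (the rank of the terms).** Let $X=I_r$ with $r>\kappa(m)$. Let $\mathcal A$ record the entries of the leading $\kappa(m)\times\kappa(m)$ block, which takes at most $m$ forms. If $\mathcal A(X_j)=(k_j/r)\mathcal A(X)$, then this block of $X_j$ is nonsingular. So every term has rank at least $\kappa(m)$, however large the remainder is.

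**Example 6.2 (the remainder and the number of eigenvalues).** Let $n=m$, and let $\mathcal A$ record the first column. A projection $P$ of rank $k$ with $\mathcal A(P)=(k/m)\mathcal A(I)$ satisfies $Pe_1=(k/m)e_1$. Hence $k=0$ or $k=m$.

Positive semidefinite matrices that sum to $I_m$, and whose ranks sum to $m$, are projections: their factors together form an orthogonal matrix. Thus $I_m$ has no nontrivial decomposition of the kind in Theorem 4.2. The bound $C_\delta m$ in that theorem cannot be replaced by $o(m)$.

Taking $m$ even and $X=I_m/2$ shows the same for the conditions $N\ge Cm$ in Theorem 5.1 and $n\ge Cm$ in Corollary 5.2.

**Example 6.3 (the margin and the gap).** Let $1\le s<k\le n/2$. Split $\mathbb R^n$ into blocks of sizes $k-s$, $2s$ and $n-k-s$, and put

$$X=I\oplus\tfrac12I\oplus0,\qquad X_t=(1-t)X+t\bar X .$$

Let $\mathcal A$ record the trace of the first diagonal block and all entries of the second, so that $m=s(2s+1)+1$.

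Suppose that $P\in\mathcal P_k$ and $\mathcal A(P)=\mathcal A(X_t)$ with $0\le t\le1/2$. Then $P_{22}=\mu I$ for some $\mu\in[1/4,1/2]$. Moreover, $\operatorname{tr}(I-P_{11})\le tk$ and $\operatorname{tr}P_{33}\le tk$. From $P^2=P$ we obtain

$$\frac{3s}8\le2s\mu(1-\mu)=\|P_{21}\|_F^2+\|P_{23}\|_F^2\le\operatorname{tr}(I-P_{11})+\operatorname{tr}P_{33}\le2tk .$$

Hence $t\ge3s/(16k)$, which is of order $\sqrt m/k$. This shows that the order of $\theta$ in (5.1) is optimal. All $n$ eigenvalues of $X_t$ lie in $[tk/n,1-tk/n]$, so the order $\sqrt m/N$ in Theorem 5.1 is optimal too.

Finally, use $m-1$ equations to confine $\mathcal A(P)$ to the line $\{\mathcal A(X_t):t\in\mathbb R\}$, and minimize the coordinate $t$ along it. The relaxation has value $0$, since $t<0$ would make the trace of the first block exceed $k-s$. The matrix $\bar X$ is feasible with value $1$, while $v(QP)\ge3s/(16k)$. So (5.2) is sharp up to an absolute constant.

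Two questions remain. We do not know whether the exact rank $\kappa(m)$ is compatible with a remainder of rank $O(m)$. Nor do we know whether the projections can be computed in time polynomial in both $m$ and $n$, since Lemma 2.1 relies on Brouwer's theorem.
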